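# How Much Can Codes Reduce Queueing Delay? Worst-Case Limits for Exponential Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Pawar, Zhang and Ramchandran showed that an MDS code can lower the mean packet delay of a replicated storage system by up to 17%, for a two-packet content and Poisson requests. We ask how large the gain can be under *any* request pattern. We keep their service model: one content of $k$ packets, $kr$ storage units with $r\ge2$, independent exponential service times, and no redundant reads. For every arrival sequence, no code and scheduler improve on first-come-first-served replication by more than a factor $k+5$ in mean packet delay, or $kH_k+4$ in mean request delay, where $H_k=1+\frac12+\dots+\frac1k$. Both bounds are tight up to the additive constants: evenly spaced requests near capacity give factors approaching $k$ and $kH_k$. For $k=2$ these are reductions of $1/2$ and $2/3$. For Poisson requests and $k=2$, the suprema of the two long-run reductions are exactly $1/4$ and $5/11$.

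## I. Introduction

A data center can relieve contention for a popular content either by replicating its packets or by storing coded packets. Huang, Pawar, Zhang and Ramchandran [1] compared these options at equal storage. Using a scheduler called Blocking-one Scheduling, they found that coding reduces the mean packet delay by up to 17%. That figure concerns one scheduler and one arrival process. A designer who does not control the traffic would also like to know *the most that can be lost by not coding*.

Consider four storage units and a content with packets $A$ and $B$. Replication stores $A,A,B,B$, so each pair of units forms a separate queue. A maximum distance separable (MDS) code stores, say, $A,B,A+B,A+2B$, and a run of fast services in one pair can then offset a slow run in the other. Coding thus averages out service fluctuations, but it leaves arrival fluctuations untouched. This suggests that perfectly regular traffic is the most favorable to coding.

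The difficulty is that this intuition fails for individual requests. A request placed shortly after a burst can gain an arbitrarily large factor from coding (Section IV-C). Any bound must therefore charge the gain of such requests to the delay of others. Moreover, an arbitrary arrival sequence has no steady state in which to do this accounting.

We handle this with an entropy functional of the queue length in an ideal coded system. It splits any arrival sequence into a burst term and a fluid stream that stays below capacity, and it controls both parts by the coded delay. We then bound the delay of replication under the fluid stream. The table shows the resulting suprema of the ratio of uncoded to coded mean delay, for each fixed $r\ge2$ in the model of Section II.

| Arrivals | Packet delay | Request delay |
|---|---|---|
| Arbitrary, any $k\ge2$ | between $k$ and $k+5$ | between $kH_k$ and $kH_k+4$ |
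| Poisson (long run), $k=2$ | exactly $4/3$ | exactly $11/6$ |

*Related Work.* Shah, Lee and Ramchandran [2] extended [1] to general $k$ under Poisson arrivals. They also compared the coded system with a batch-arrival multiserver queue, as we do in Theorem 3. Redundant reads with cancellation are studied in [3] and [4]. The latter allows general arrivals, but compares schedulers for a given code. Coding and replication are compared in large-system limits in [5] and [6], and [7] is a survey. We are not aware of an earlier bound on the coding gain that holds for all arrival sequences.

The limiting constants in our examples are those predicted by Kingman's heavy-traffic theory [8] and by known fork-join formulas [9], [10]. The new content is that they bound the gain at every Poisson load and, up to additive constants, for every arrival sequence. One step of our proof is an analogue, for the longest of several queues, of Rolski's bound for doubly stochastic Poisson input [11], which grew out of questions of Ross [12]. Our functional is the mean plus the cumulative residual entropy of [13]. Describing traffic by a burst and a rate goes back to Cruz [14].

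Sections II and III describe the model and the two systems. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. System Model

One content is striped into $k\ge2$ packets of unit size. There are $n=kr$ storage units (SUs) of unit capacity, where $r\ge2$ is an integer. A total of $N$ requests arrive at arbitrary times $0<a_1\le\dots\le a_N$. We write $A(s,t]$ for the number of arrivals in $(s,t]$.

Each request generates $k$ *packet requests* and finishes when all of them have been served. An SU serves one packet request at a time, and a packet request is never in service at two SUs at once. Service times are independent and exponential with mean one. Equivalently, each SU has its own rate-one Poisson clock, and a *ring* of that clock completes the packet request in service there, if any. Let $C(s,t]$ count the rings of all $n$ clocks.

A scheduler may know all arrival times in advance. It may idle, reorder, preempt and randomize, but it cannot see future rings.

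The *packet delay* $d_{\rm packet}$ is the expected time from arrival to completion, averaged over the $kN$ packet requests. The *request delay* $d_{\rm req}$ is the corresponding average over the $N$ requests. Clearly $d_{\rm packet}\le d_{\rm req}$. Arrival times may also be random and independent of the clocks, in which case we condition on them. We consider only schedulers with finite mean delays.

## III. Storage and Scheduling Schemes

### A. Uncoded system

The SUs form $k$ groups of size $r$. Group $j$ stores packet $j$ and serves its packet requests first-come-first-served (FCFS), as in [1]. Let $C_j(s,t]$ count the rings in group $j$, and let $W_j(t)$ be the number of packet requests there that have not started service.

### B. Coded system

Our limits on the coding gain ignore all restrictions on which SU may serve which packet request. They therefore apply to every code.

Our examples use an $(n,k)$ MDS code, so a request may be served by any $k$ distinct SUs. They use the *greedy* scheduler described in [1] and [2]. Call a request *waiting* if it has an unassigned packet request. Whenever an SU is idle, it takes a packet request from the oldest waiting request that it has not yet served, if there is one. Ties in arrival time are broken by index, and there is no preemption.

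## IV. Analyzing the Coding Gain

### A. The system evolution

We compare both systems with single-server queues. Define

$$
Q(t)=\sup_{0\le s\le t}\big(kA(s,t]-C(s,t]\big),\qquad
X_j(t)=\sup_{0\le s\le t}\big(A(s,t]-C_j(s,t]\big). \tag{1}
$$

The *pooled queue* $Q$ gains $k$ packets at each arrival and, when nonempty, loses one at each ring. The queue $X_j$ replaces group $j$ by one server of rate $r$. Put

$$
m(t)=\mathbb E\,Q(t),\qquad M=\int_0^\infty m(t)\,dt .
$$

**Lemma 1.** *For every arrival sequence, code and scheduler:*

(a) $\dfrac{3N}{2r}\le M\le kN\,d^{\rm coded}_{\rm packet}$.

(b) $d^{\rm coded}_{\rm packet}\ge1$ *and* $d^{\rm coded}_{\rm req}\ge d^{\rm coded}_{\rm packet}+H_k-1$.

(c) *In the uncoded system, $W_j\le(X_j-1)^+$. Group $j$ holds at least $X_j$ unfinished packet requests, even if FCFS is replaced by another scheduler.*

*Proof:* See Appendix A.

For $k=2$, part (b) is the gap of $1/2$ between request and packet delay noted in [1].

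### B. Arbitrary arrivals: a limit for all codes

The following is our main result.

**Theorem 1.** *For all $k,r\ge2$, every arrival sequence, every code and every scheduler,*

$$
d^{\rm uncoded}_{\rm packet}\le(k+4)\,d^{\rm coded}_{\rm packet}+1\le(k+5)\,d^{\rm coded}_{\rm packet},
$$

$$
d^{\rm uncoded}_{\rm req}\le(kH_k+4)\,d^{\rm coded}_{\rm req}.
$$

*Proof:* See Appendix B.

The bounds do not depend on $r$ or $N$. They require neither stationarity nor stability, so periods of overload are allowed.

The proof constructs deterministic functions $Y\ge0$ and $0\le\rho<1$ such that

$$
A(s,t]\le \frac{Y(t)}k+r\int_s^t\rho,\qquad \rho\le m\ln\Big(1+\frac1m\Big),\qquad \int_0^\infty Y\le4M .
$$

In words, whenever the pooled queue is short in expectation, the effective load $\rho$ is correspondingly far below one. Replication benefits from the same slack.

### C. Evenly spaced arrivals: a matching example

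We first show that the greedy scheduler performs almost as well as the pooled queue. Let $D_i$ be the delay of request $i$. For $\eta>0$, define

$$
S_i=\sup_{0\le s\le a_i}\big(kA(s,a_i]-C(s,a_i]+k\eta(a_i-s)\big).
$$

**Lemma 2.** *There is a constant $c$, depending only on $k$ and $r$, such that for every arrival sequence, every $i$ and every $\eta\in(0,1]$, an MDS code with greedy scheduling satisfies*

$$
\mathbb E D_i\le\frac{1+\eta}{n}\,\mathbb E S_i+c\ln\frac2\eta .
$$

**Theorem 2.** *Fix $k,r\ge2$, let $a_i=i/\lambda$, and put $\varepsilon=r-\lambda$. As $\varepsilon\downarrow0$, an MDS code with greedy scheduling satisfies*

$$
\sup_N d^{\rm coded}_{\rm req}\le\frac{1+o(1)}{2k\varepsilon}.
$$

*Under any scheduler, the uncoded system satisfies*

$$
\liminf_{N\to\infty}d^{\rm uncoded}_{\rm packet}\ge\frac{1-o(1)}{2\varepsilon},\qquad
\liminf_{N\to\infty}d^{\rm uncoded}_{\rm req}\ge\frac{(1-o(1))H_k}{2\varepsilon}.
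$$

*Hence the factors $k+5$ and $kH_k+4$ in Theorem 1 cannot be lowered below $k$ and $kH_k$.*

*Proof of Lemma 2 and Theorem 2:* See Appendix C.

Already in the four-unit example, coding can therefore remove nearly half of the packet delay and nearly two thirds of the request delay.

Lemma 2 also shows why Theorem 1 must average over requests. Let $B$ requests arrive at time $1$, and one more at time $1+(B+x\sqrt B)/r$. Take $\eta=1/B$, let $B\to\infty$, and let $\xi$ be standard normal. By the central limit theorem, the last request has mean coded delay at most

$$
\frac{\sqrt B}{r}\Big(\mathbb E(\xi/\sqrt k-x)^++o(1)\Big).
$$

Its mean uncoded delay is at least $\frac{\sqrt B}{r}\big(\mathbb E(\xi-x)^+-o(1)\big)$, since it waits behind the backlog in group 1. The ratio of the two coefficients is unbounded as $x\to\infty$.

### D. Poisson arrivals

We now return to the traffic of [1]. Let $a_1,\dots,a_N$ be the first $N$ points of a Poisson process of rate $\lambda<r$. Write $\bar d=\liminf_{N\to\infty}d$. For the uncoded system this is the steady-state mean.

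**Theorem 3.** *Let $k,r\ge2$ and $0<\lambda<r$.*

(a) *For every code and scheduler,*

$$
\bar d^{\,\rm uncoded}_{\rm packet}-\bar d^{\,\rm coded}_{\rm packet}\le\frac{k-1}{2k(r-\lambda)}<\frac{k-1}{2k}\,\bar d^{\,\rm uncoded}_{\rm packet}.
$$

(b) *If $k=2$, then $\bar d^{\,\rm uncoded}_{\rm req}<\frac{11}6\,\bar d^{\,\rm coded}_{\rm req}$ for every code and scheduler.*

(c) *For an MDS code with greedy scheduling, as $\lambda\uparrow r$, the ratio of uncoded to coded packet delay tends to $2k/(k+1)$. If $k=2$, the ratio of request delays tends to $11/6$.*

*Proof:* See Appendix D.

Within the model of [1], the 17% reduction in packet delay can thus be raised arbitrarily close to 25%. No redundancy factor, load, code or scheduler reaches 25%.

## V. Conclusion

For one content on exponential servers without redundant reads, we determined the largest gain of coding over replication up to an additive constant. It is $k+O(1)$ for packet delay and $kH_k+O(1)$ for request delay, and evenly spaced requests come within that constant of the worst case.

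We have not removed the additive constants, and they matter for small $k$. For $k=2$ and arbitrary arrivals, our results place the two factors only in $[2,7]$ and $[3,7]$. We conjecture that the exact values are $k$ and $kH_k$.

## Appendix A – Proof of Lemma 1

(a) The number of unfinished packet requests rises by $k$ at each arrival, falls by at most one at each ring, and is nonnegative. By induction over events it is at least $Q(t)$. Its time integral is the total packet delay, which gives the upper bound.

If the pooled queue is served in order, the $l$th packet of each request stays for at least $l$ rings. Hence $M\ge N\sum_{l=1}^k l/n=N(k+1)/(2r)$, which gives the lower bound.

(b) Fix a request, and let $\tau_l$ be the time during which exactly $l$ of its packet requests are unfinished. During this time they complete at total rate at most $l$, so $\mathbb E\tau_l\ge1/l$. The request delay is $\sum_{l=1}^k\tau_l$, and the average delay of its packet requests is $\sum_{l=1}^k(l/k)\tau_l$. The latter has mean at least $1$. The difference has mean at least $\sum_l(1-l/k)/l=H_k-1$.

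(c) Let $G_j$ be the number of unfinished packet requests in group $j$. The argument in (a) gives $G_j\ge X_j$.

Under FCFS we also have $G_j\le X_j+r-1$, by induction over events. An arrival raises both sides by one. At a ring with $G_j\ge r$, the left side falls by one and the right side by at most one. At a ring with $G_j<r$, the inequality holds trivially afterwards. Thus $W_j=(G_j-r)^+\le(X_j-1)^+$. ∎

## Appendix B – Proof of Theorem 1

We first replace the arrivals by a fluid stream, then bound queues fed by that stream, and finally control the cost of the replacement. Integrals without limits are over $[0,\infty)$.

### Step 1: A fluid envelope for the arrivals

Let $F_q(t)=\Pr(Q(t)\ge q)$. Then $F_0=1$, $m=\sum_{q\ge1}F_q$, and $F_q(t)>0$ exactly when $q\le kA(0,t]$. Let $\psi(x)=x-x\ln x$, with $\psi(0)=0$, and define

$$
Y(t)=\sum_{q\ge1}\psi(F_q(t)),\qquad
\rho(t)=\sum_{q\ge1:\,F_q(t)>0}F_q(t)\ln\frac{F_{q-1}(t)}{F_q(t)} .
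$$

Both are nonnegative. For $t>a_N$ and $q\ge1$, we have $F_q(t)\le\Pr(C(a_N,t]<kN)$, which decays exponentially. Since $\psi(x)\le2\sqrt x$, it follows that $Y(t)\to0$ and that $\mathcal Y:=\int Y$ is finite.

An arrival shifts the sequence $(F_q)$ by $k$ places. As $\psi(1)=1$, it raises $Y$ by exactly $k$. Between arrivals, $F_q'=-n(F_q-F_{q+1})$ for $q\ge1$. Using $\psi'(x)=-\ln x$ and summing by parts,

$$
Y'=-n\sum_{q\ge1:\,F_q>0}(F_q-F_{q+1})\ln\frac1{F_q}=-n\rho .
$$

Therefore $kA(s,t]=Y(t)-Y(s)+n\int_s^t\rho$. In particular,

$$
A(s,t]\le\frac{Y(t)}k+r\int_s^t\rho,\qquad\qquad \int\rho=\frac Nr . \tag{2}
$$

If $m(t)=0$, then $\rho(t)=0$. Otherwise, Jensen's inequality with weights $F_q/m$ gives

$$
\rho\le m\ln\frac{\sum_{q\ge1}F_{q-1}}{m}=m\ln\Big(1+\frac1m\Big)<1. \tag{3}
$$

### Step 2: Queues fed by the fluid

For $x\in(0,1)$, let $\theta(x)>0$ solve $(1-e^{-\theta})/\theta=x$. The left side decreases from $1$ to $0$, so the solution is unique. Put $g(x)=1/\theta(x)$ and $g(0)=0$.

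Let $P$ be a Poisson process of rate $\nu$. The process $\exp\{\theta(x)(\nu xu-P(u))\}$ is a martingale in $u$. It tends to zero and has no upward jumps. By optional stopping,

$$
\sup_{u\ge0}\big(\nu xu-P(u)\big)\ \text{ is exponential with mean }g(x). \tag{4}
$$

We claim that, at every time,

$$
g(\rho)\le m+\rho. \tag{5}
$$

Assume $\rho>0$ and let $\theta_0=\ln(1+1/m)$. Then $m(m+1)=1/(4\sinh^2(\theta_0/2))\le\theta_0^{-2}$. Together with (3), this gives

$$
\rho\le m\theta_0\le\frac1{(m+1)\theta_0}=\frac{1-e^{-\theta_0}}{\theta_0}.
$$

Hence $\theta(\rho)\ge\theta_0$, and

$$
g(\rho)=\frac{\rho}{1-e^{-\theta(\rho)}}\le\frac\rho{1-e^{-\theta_0}}=\rho(m+1)\le m+\rho .
$$

This proves (5).

Now let $P_1,\dots,P_K$ be independent Poisson processes of rate $\nu$, and set

$$
Z_j(t)=\sup_{0\le s\le t}\Big(\nu\int_s^t\rho-P_j(s,t]\Big).
$$

We claim that

$$
\int\mathbb E\max_{j\le K}Z_j(t)\,dt\le H_K\int g(\rho(t))\,dt . \tag{6}
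$$

Let $U(u)=\min_jP_j(u)$, and let $V$ be the greatest convex minorant of $U$ on $[0,\infty)$. Then $0\le V\le U$, so $V$ vanishes near zero. Its right derivative $V'$ is nonnegative and nondecreasing.

For fixed $t$, reversing time shows that $\max_jZ_j(t)$ has the same distribution as the left side of

$$
\sup_{0\le u\le t}\Big(\nu\int_0^u\rho(t-v)\,dv-U(u)\Big)\le\int_0^t\big(\nu\rho(t-v)-V'(v)\big)^+dv . \tag{7}
$$

The inequality holds because $U(u)\ge\int_0^uV'$.

For a constant $x\in[0,1)$, let $T_x=\sup_u(\nu xu-U(u))$. The line $\nu xu-T_x$ lies below $U$, and hence below $V$. Since $V'$ is nondecreasing,

$$
\int\big(\nu x-V'(v)\big)^+dv=\sup_u\big(\nu xu-V(u)\big)\le T_x . \tag{8}
$$

By (4), $T_x$ is the maximum of $K$ independent exponential variables of mean $g(x)$, so $\mathbb ET_x=H_Kg(x)$.

Take expectations in (7), integrate over $t$, and substitute $s=t-v$. Tonelli's theorem and (8) give

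$$
\int\mathbb E\max_jZ_j(t)\,dt\le\int\mathbb E\Big[\int\big(\nu\rho(s)-V'(v)\big)^+dv\Big]ds\le H_K\int g(\rho(s))\,ds .
$$

This proves (6).

Consider now $K$ single-server queues $X^{(1)},\dots,X^{(K)}$. Each receives $b$ packets per request and has an independent clock of rate $\nu=br$. By (2) and the representation (1), $X^{(j)}\le(b/k)Y+Z_j$. Combining (2), (5) and (6),

$$
\int\mathbb E\max_{j\le K}X^{(j)}(t)\,dt\le\frac bk\,\mathcal Y+H_K\Big(M+\frac Nr\Big). \tag{9}
$$

### Step 3: The burst term

We apply (9) to the pooled queue itself. Take $b=k$, so that the $X^{(j)}$ are independent copies of $Q$. The left side of (9) is then

$$
M_K=\int\sum_{q\ge1}\big(1-(1-F_q(t))^K\big)\,dt .
$$

The power series of the logarithm gives

$$
\psi(x)=\sum_{K\ge2}\frac{1-(1-x)^K}{K(K-1)},\qquad\text{so}\qquad \mathcal Y=\sum_{K\ge2}\frac{M_K}{K(K-1)} .
$$

For $K\le6$, use $M_K\le KM$. For $K\ge7$, use $M_K\le\mathcal Y+\frac53H_KM$, which follows from (9) and Lemma 1(a). The sums needed are

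$$
\sum_{K=2}^6\frac1{K-1}=\frac{137}{60},\qquad
\sum_{K\ge7}\frac1{K(K-1)}=\frac16,\qquad
\sum_{K\ge7}\frac{H_K}{K(K-1)}=\frac{H_6+1}6=\frac{23}{40}.
$$

The last sum telescopes, since its $K$th term is $\frac{H_{K-1}+1}{K-1}-\frac{H_K+1}K$. Thus

$$
\mathcal Y\le\frac{\mathcal Y}6+\Big(\frac{137}{60}+\frac{23}{24}\Big)M .
$$

As $\mathcal Y$ is finite, we obtain

$$
\mathcal Y\le3.89\,M\le4M. \tag{10}
$$

### Step 4: The uncoded delays

Now take $b=1$ in (9), so that the queues are the $X_j$.

The queue $X_1$ is nonempty for an expected total time $N/r$. By symmetry among the groups, Lemma 1(c), (9) with $K=1$, and (10),

$$
N d^{\rm uncoded}_{\rm packet}=N+\mathbb E\int W_1\le N+\mathbb E\int X_1-\frac Nr\le N+\frac{k+4}kM .
$$

Lemma 1(a) and (b) now give the packet delay bounds.

The delay of a request is at most the largest of its $k$ waiting times plus the largest of its $k$ service times. The second term has mean $H_k$. Every group starts requests in the same order, so exactly $\max_jW_j(t)$ requests have an unstarted packet request at time $t$. Using (9) with $K=k$,

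$$
N d^{\rm uncoded}_{\rm req}\le NH_k+\mathbb E\int\max_jX_j\le NH_k+\frac{4M}k+H_k\Big(M+\frac Nr\Big).
$$

By Lemma 1(a) and $r\ge2$,

$$
d^{\rm uncoded}_{\rm req}\le(kH_k+4)\,d^{\rm coded}_{\rm packet}+\tfrac32H_k .
$$

Finally, $H_k\ge\frac32$ implies $(kH_k+4)(H_k-1)\ge\frac73H_k>\frac32H_k$. Lemma 1(b) therefore absorbs the last term. ∎

## Appendix C – Proof of Lemma 2 and Theorem 2

*Proof of Lemma 2.* All constants below depend only on $k$ and $r$. We say that an SU has *served* a request once it has been assigned one of its packet requests. Call a waiting request *open* if some SU has served it. Let $u(t)$ be the number of open requests, and let $z_j(t)$ be the number of them served by SU $j$. All states are taken after the assignments at time $t$.

We first bound $u$. If an SU has served a request, the greedy rule implies that it has served every older request that is still waiting. Hence $u=\max_jz_j$, and every SU with $z_j>0$ has served the oldest open request.

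At least $n-k+1$ SUs have not served the oldest open request. They are all busy, and each takes a packet request from it upon ringing. At each time, choose $n-k+1$ of them based on the preceding state, choosing arbitrarily if no request is open. Let $C'$ count the rings of the chosen SUs. It has constant intensity $n-k+1\ge k+1$, so it is a Poisson process.

Let $P_j$ be the clock of SU $j$. Suppose $z_j(t)>0$, and let $[s,t]$ be the longest interval ending at $t$ on which $z_j>0$. Then $z_j(s)=1$ and SU $j$ is busy at $s$, so it starts at most $P_j(s,t]$ further services by time $t$. The oldest open request becomes fully assigned within every $k-1$ rings of $C'$, and each such event lowers $z_j$. With $\alpha=k/(k-1)$,

$$
z_j(t)\le2+P_j(s,t]-\frac{C'(s,t]}{k-1}
=2+\big(P_j(s,t]-\alpha(t-s)\big)+\frac{k(t-s)-C'(s,t]}{k-1}.
$$

Viewed backward from $t$, the last two terms have negative drift. By the exponential martingale bound, their suprema over $s$ have exponential tails, uniformly in $t$. Independence between them is not needed.

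During a unit interval, $u$ rises by at most $n$ plus the number of rings. Hence there are $\gamma,c_0>0$ such that

$$
\mathbb E\exp\Big(\gamma\max_{l\le s\le l+1}u(s)\Big)\le c_0\qquad\text{for all integers }l\ge0 .
$$

Fix $t=a_i$ and put $\Gamma=\sup_{s\ge0}\big(u(s)-\eta|t-s|\big)$. Summing over unit intervals gives $\mathbb Ee^{\gamma\Gamma}\le c_1/\eta$. By Jensen's inequality,

$$
\mathbb E\Gamma\le c_2\ln(2/\eta). \tag{11}
$$

Next, let $w(s)$ count the unassigned packet requests present at time $s$ that belong to requests $1,\dots,i$. Call a ring *wasted* if the ringing SU does not take one of them. At a wasted ring, that SU has already served every waiting request among $1,\dots,i$. All of these are then open, so $w(s)\le ku(s)$.

Let $s$ be the last wasted ring up to time $t$, or $0$ if there is none. Every later ring up to $t$ lowers $w$, so

$$
w(t)\le ku(s)+kA(s,t]-C(s,t]\le k\Gamma+S_i . \tag{12}
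$$

Let $\tau$ be the first wasted ring after $t$. It is among the next $w(t)+1$ rings, so $\mathbb E(\tau-t)\le(\mathbb Ew(t)+1)/n$. Also,

$$
w(\tau)\le ku(\tau)\le k\Gamma+k\eta(\tau-t).
$$

After $\tau$, every ring of $C'$ lowers $w$ until it reaches zero. This takes conditional expected time at most $w(\tau)/k$. Request $i$ then finishes within a further expected time $H_k$. Hence

$$
\mathbb ED_i\le(1+\eta)\,\mathbb E(\tau-t)+\mathbb E\Gamma+H_k ,
$$

and (11) and (12) complete the proof. ∎

*Proof of Theorem 2.* We use Kingman's inequality [15]: a random walk from zero whose steps have mean $-a<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2a)$. Sampling on finer and finer grids gives the same bound for a Lévy process with that mean and variance per unit time.

For evenly spaced arrivals, $A(s,a_i]\le1+\lambda(a_i-s)$. Thus $S_i-k$ is stochastically dominated by the supremum of a Lévy process with drift $-k(\varepsilon-\eta)$ and variance rate $n$. For $\eta<\varepsilon$,

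$$
\mathbb ES_i\le k+\frac{n}{2k(\varepsilon-\eta)} .
$$

Lemma 2 with $\eta=\varepsilon^2$ gives $\mathbb ED_i\le(1+o(1))/(2k\varepsilon)$, uniformly in $i$ and $N$.

In the uncoded system, Lemma 1(c) shows that group $j$ holds at least $X_j$ unfinished packet requests. Hence at least $\max_jX_j$ requests are unfinished. For $t\le N/\lambda$,

$$
X_j(t)\ge\sup_{0\le s\le t}\big(\lambda(t-s)-C_j(s,t]\big)-1 .
$$

These suprema are independent across groups. By (4), as $t\to\infty$ they increase in distribution to exponential variables of mean $g(\lambda/r)$. Integrating over $[0,N/\lambda]$ gives

$$
\liminf_Nd^{\rm uncoded}_{\rm packet}\ge\frac{g(\lambda/r)-1}\lambda,\qquad
\liminf_Nd^{\rm uncoded}_{\rm req}\ge\frac{H_k\,g(\lambda/r)-1}\lambda .
$$

Since $(1-e^{-\theta})/\theta=1-\theta/2+O(\theta^2)$, we have $g(\lambda/r)\sim r/(2\varepsilon)$. This proves the theorem. ∎

## Appendix D – Proof of Theorem 3

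Put $\varepsilon=r-\lambda$. Let $(\pi_j)$ be the stationary distribution of the $M/M/r$ queue, and let $L=\lambda\bar d^{\,\rm uncoded}_{\rm packet}$ be its mean.

We first estimate $y=\bar d^{\,\rm uncoded}_{\rm packet}-1/\varepsilon$. Let $I$ be the number of idle servers, so that $\mathbb EI=\varepsilon$. The Erlang delay formula gives $\bar d^{\,\rm uncoded}_{\rm packet}=1+\Pr(I=0)/\varepsilon$. Therefore

$$
y=1-\frac1{\mathbb E[I\mid I>0]} .
$$

For $1\le i<r$, we have $\Pr(I=i+1)/\Pr(I=i)=(r-i)/\lambda\ge(r-i)/r$. So the law of $I$ given $I>0$ dominates, in likelihood ratio, the law on $1,2,\dots$ with weights $(1,\frac12)$ if $r=2$, and with weights $(1,\frac23,\frac29)$ if $r\ge3$. These laws have means $\frac43$ and $\frac{27}{17}$. Thus

$$
y\ge\tfrac14\quad(r=2),\qquad\qquad y\ge\tfrac{10}{27}\quad(r\ge3). \tag{13}
$$

*Part (a).* With $q$ unfinished packet requests, at most $\min(q,n)$ SUs are busy. Relabel the clocks at each time so that the busy SUs come first, which does not change the law of the system. Compare it with a queue that has the same arrivals and loses a packet at a ring of clock $l$ exactly when its length is at least $l$. By induction over events, this queue is never longer.

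The comparison queue is the $M/M/n$ queue with batches of size $k$. Let $\tilde Q$ be its stationary length. By Little's law,

$$
\bar d^{\,\rm coded}_{\rm packet}\ge\frac{\mathbb E\tilde Q}{k\lambda}. \tag{14}
$$

We bound $\mathbb E\tilde Q$ with a test function built from the uncoded queue. For $j\ge0$, define $v(j+1)$ by

$$
\lambda\pi_jv(j+1)=\sum_{i>j}(i-L)\pi_i .
$$

Then $v(1)=L/\lambda\ge1$. Set $v(0)=v(1)$. Detailed balance gives

$$
\lambda v(j+1)=\min(j,r)\,v(j)+L-j,\qquad j\ge0. \tag{15}
$$

Write $\Delta_j=v(j+1)-v(j)$. The geometric tail of $\pi$ gives $\Delta_j=1/\varepsilon$ for $j\ge r$. For $1\le j\le r$, subtracting consecutive instances of (15) gives

$$
\lambda\Delta_j=(j-1)\Delta_{j-1}+v(j)-1 .
$$

By induction, $0=\Delta_0\le\Delta_1\le\dots\le\Delta_r=1/\varepsilon$.

Extend $v$ by linear interpolation, and define

$$
h(x)=x+\frac\lambda k\sum_{i=1}^kv\Big(x+\frac ik\Big)-\min(x,r)\,v(x).
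$$

The function $q\mapsto\sum_{i=1}^qv(i/k)$ grows quadratically, and $\tilde Q$ has an exponential tail. The stationary mean drift of this function is therefore zero, which says that $\mathbb E\tilde Q/k=\mathbb Eh(\tilde Q/k)$.

Let $x=j+l/k$, with integers $j\ge0$ and $0\le l<k$. Direct summation gives

$$
\frac1k\sum_{i=1}^kv\Big(x+\frac ik\Big)=v(x)+\frac{k+1}{2k}\Delta_j+\frac{l(l+1)}{2k^2}(\Delta_{j+1}-\Delta_j).
$$

The function $e(x)=x+(\lambda-\min(x,r))v(x)$ is concave on $[j,j+1]$, because $\Delta_j\ge0$. By (15), $e(j)=L-\lambda\Delta_j$ at every integer $j$. Bounding $e$ below by its chord,

$$
h(x)\ge L-\lambda\frac{k-1}{2k}\Delta_j-\lambda\frac{l(2k-1-l)}{2k^2}(\Delta_{j+1}-\Delta_j).
$$

Since $l(2k-1-l)\le k(k-1)$,

$$
h(x)\ge L-\lambda\frac{k-1}{2k}\Delta_{j+1}\ge L-\frac{\lambda(k-1)}{2k\varepsilon}.
$$

With (14), this proves the first inequality in (a). The second follows from $y>0$.

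*Part (b).* Let $k=2$. Part (a) and Lemma 1(b) give

$$
\bar d^{\,\rm coded}_{\rm req}\ge\frac3{4\varepsilon}+y+\frac12 .
$$

Nelson and Tantawi [10] proved the following. If two FCFS exponential servers of rate $r$ each receive one task from every arrival of a rate-$\lambda$ Poisson stream, then the stationary mean time to finish both tasks is $(12-\lambda/r)/(8\varepsilon)$. By Little's law, in steady state,

$$
\frac{\mathbb E\max(X_1,X_2)}\lambda=\frac{11}{8\varepsilon}+\frac1{8r}. \tag{16}
$$

Lemma 1(c) gives $\max_jW_j\le\max_jX_j-\mathbf 1\{X_1>0\}$, and $\Pr(X_1>0)=\lambda/r$. Arguing as in Step 4 of Appendix B,

$$
\bar d^{\,\rm uncoded}_{\rm req}\le\frac32+\frac{11}{8\varepsilon}-\frac7{8r}.
$$

Consequently,

$$
\frac{11}6\,\bar d^{\,\rm coded}_{\rm req}-\bar d^{\,\rm uncoded}_{\rm req}\ge\frac{11}6\,y-\frac7{12}+\frac7{8r},
$$

which is positive in both cases of (13).

*Part (c).* Viewed backward from $a_i$, the earlier arrivals are the first $i-1$ points of a Poisson process. So $S_i-k$ is stochastically dominated by the supremum of a Lévy process with drift $-k(\varepsilon-\eta)$ and variance rate $k^2\lambda+n$. Kingman's inequality and Lemma 2, with $\eta=\varepsilon^2$, give

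$$
\bar d^{\,\rm coded}_{\rm packet}\le\bar d^{\,\rm coded}_{\rm req}\le(1+o(1))\frac{k+1}{2k\varepsilon}.
$$

By (13), $\bar d^{\,\rm uncoded}_{\rm packet}\ge1/\varepsilon$. For $k=2$, Lemma 1(c) and (16) give $\bar d^{\,\rm uncoded}_{\rm req}\ge11/(8\varepsilon)$. The two ratios therefore have lower limits at least $2k/(k+1)$ and $11/6$. Parts (a) and (b) supply the matching upper bounds. ∎

## References

[1] L. Huang, S. Pawar, H. Zhang and K. Ramchandran, "Codes can reduce queueing delay in data centers," *Proc. IEEE ISIT*, 2012. arXiv:1202.1359.

[2] N. B. Shah, K. Lee and K. Ramchandran, "The MDS queue: Analysing the latency performance of erasure codes," *Proc. IEEE ISIT*, 2014. arXiv:1211.5405.

[3] G. Joshi, Y. Liu and E. Soljanin, "On the delay-storage trade-off in content download from coded distributed storage systems," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[4] S. Chen, Y. Sun, U. C. Kozat, L. Huang, P. Sinha, G. Liang, X. Liu and N. B. Shroff, "When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds," arXiv:1404.6687, 2014.

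[5] B. Li, A. Ramamoorthy and R. Srikant, "Mean-field-analysis of coding versus replication in cloud storage systems," *Proc. IEEE INFOCOM*, 2016.

[6] K. Duffy and S. Shneer, "MDS coding is better than replication for job completion times," arXiv:1907.11052, 2019.

[7] V. Aggarwal and T. Lan, "Modeling and optimization of latency in erasure-coded storage systems," arXiv:2005.10855, 2020.

[8] J. F. C. Kingman, "On queues in heavy traffic," *J. Roy. Statist. Soc. B*, vol. 24, 1962.

[9] M. S. Meijer, D. Schol, W. van Jaarsveld, M. Vlasiou and B. Zwart, "Extreme-value theory for large fork-join queues, with applications to high-tech supply chains," arXiv:2105.09189, 2021.

[10] R. Nelson and A. N. Tantawi, "Approximate analysis of fork/join synchronization in parallel queues," *IEEE Trans. Comput.*, vol. 37, 1988.

[11] T. Rolski, "Upper bounds for single server queues with doubly stochastic Poisson arrivals," *Math. Oper. Res.*, vol. 11, 1986.

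[12] S. M. Ross, "Average delay in queues with non-stationary Poisson arrivals," *J. Appl. Probab.*, vol. 15, 1978.

[13] M. Rao, Y. Chen, B. C. Vemuri and F. Wang, "Cumulative residual entropy: A new measure of information," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[14] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[15] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.
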